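# LOWER BOUNDS FOR WEIGHTED $\ell_p$ $(0<p<1)$ MINIMIZATION AND THE OPTIMAL PASSAGE FROM STRICTLY TO APPROXIMATELY $k$-SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du and Wan extended the recovery guarantee for weighted $\ell_p$ minimization from strictly to approximately $k$-sparse signals, for matrices whose restricted isometry constant lies below an explicit threshold. In this paper, we determine how far such an extension can go. Let $0<p<1$, and assume only $\delta_{tk}\le\delta<1$ for some $t>1$ (a larger order may be required when the weight is zero). Let $R$ be the best $\ell_2$ noise constant for strictly $k$-sparse signals, taken over all support estimates of a given size and accuracy. For every such matrix, $R$ is proved to be comparable to the reciprocal of a cone-restricted singular value. The lower bound concerns the global minimizers themselves. Consequently, approximately $k$-sparse signals are recovered with normalized constants $O(R)$ for $\ell_2$ noise, $O(R^2)$ for Dantzig selector noise and $O(R^{1/p})$ for the sparsity defect, uniformly in the dimensions. None of these exponents can be lowered in general. Two unweighted examples show that no bound for the sparsity defect follows if $p=1$, or if the hypothesis on strictly sparse signals is made for Dantzig selector noise.

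*Mathematics subject classification:* 94A12, 94A15.

*Key words:* Weighted $\ell_p$ minimization, Approximately $k$-sparse signal, Partial support information, Lower bound, Restricted isometry property.

## 1. Introduction

Compressed sensing seeks to reconstruct a signal $x\in\mathbb R^n$ with few significant entries from measurements

$$y=Ax+z, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is known and $z$ is noise. Two standard noise sets are

$$\mathcal B^{\ell_2}(\varepsilon)=\{z:\|z\|_2\le\varepsilon\},\qquad \mathcal B^{DS}(\varepsilon)=\{z:\|A^Tz\|_\infty\le\varepsilon\}. \tag{1.2}$$

The second comes from the Dantzig selector (DS) [6]. Given an estimate $\tilde T$ of the support and a number $w\in[0,1]$, put $\mathrm w_i=w$ on $\tilde T$ and $\mathrm w_i=1$ elsewhere. Weighted $\ell_p$ minimization [12, 14], with $0<p\le1$, returns

$$\hat x\in\arg\min_{v\in\mathbb R^n}\{f(v):y-Av\in\mathcal B\},\qquad f(v):=\|\mathrm w\circ v\|_p^p=\sum_i\mathrm w_i^p|v_i|^p. \tag{1.3}$$

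**Definition 1.1** ([5]). *The restricted isometry constant (RIC) $\delta_s$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$ whenever $v$ has at most $\lceil s\rceil$ nonzero entries.*

Let $T$ index $k$ largest entries of $x$ in absolute value. The size $\rho$ and the accuracy $\alpha$ of the support estimate are given by

$$|T|=k,\qquad |\tilde T|=\rho k,\qquad |T\cap\tilde T|=\alpha\rho k. \tag{1.4}$$

Ge, Chen and Ng [13] obtained an error bound for strictly $k$-sparse signals under $\ell_2$ bounded noise. Du and Wan [9] treated approximately $k$-sparse signals and both noise sets. For $\alpha\ge\frac12$, their condition is

$$\delta_{tk}<\delta(p,t,\sigma):=\frac1{p\eta^{2/p-1}+1}\quad\text{for some }t\in\Big[1+\frac{2-p}{2+p}\sigma,\,2\Big], \tag{1.5}$$

where $\sigma=[w^p+(1-w^p)(1+\rho-2\alpha\rho)^{(2-p)/2}]^{2/(2-p)}$ and $\eta\ge0$ solves

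$$\frac p2\eta^{2/p}+\eta=\frac{(2-p)\sigma}{2(t-1)}. \tag{1.6}$$

For $\|z\|_2\le\epsilon\le\varepsilon$ they proved

$$\|\hat x-x\|_2\le C_1(\varepsilon+\epsilon)+C_2\|\mathrm w\circ x_{T^c}\|_p, \tag{1.7}$$

together with a similar bound for DS noise. This raises a question. Does the step from [13] to [9] need the threshold (1.5), or does a bound for strictly sparse signals already force (1.7), with constants independent of the dimensions?

The converse results known to us, for unweighted minimization, do not answer it. Aldroubi, Chen and Powell [1] showed that exact recovery implies stable and robust recovery, but their constants involve $n$ and the null space constant. The converses of Sun [17] and of Cahill and Mixon [3] assume an error bound for all signals, which is the conclusion sought here. Results such as that of Foucart and Lai [10] apply once the sparsity level is lowered, whereas we keep the same $k$.

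The closest work is that of Liu, Jin and Gu [15], who estimate the noise constant for strictly sparse signals from both sides. Their definition of robustness, however, requires the error bound for *every feasible $v$ with $f(v)\le f(x)$*. The existence of one bad such $v$ does not show that a minimizer is bad. In fact, we shall see that for $p=1$ the two constants can differ by an arbitrarily large factor.

In this paper, we prove a lower bound for the minimizers themselves. It holds for $0<p<1$ and every matrix whose RIC of a suitable order is bounded away from one, and it matches the standard upper bound up to a dimension-free factor. This answers the question affirmatively for such matrices, uniformly over the support estimates satisfying (1.4). We then construct examples which give the optimal loss in the constants, and which show that the answer is negative for $p=1$ and for a hypothesis made in the DS setting.

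Section 2 contains notation and lemmas. The main results are stated in Section 3 and proved in Section 4. Section 5 concludes the paper.

## 2. Preliminaries

For an index set $\Gamma$, the vector $v_\Gamma$ agrees with $v$ on $\Gamma$ and vanishes elsewhere. Fix $p,w,\rho,\alpha,k$, with no restriction $\alpha\ge\frac12$. A *configuration* is a pair $(T,\tilde T)$ satisfying (1.4), and we assume that one exists. Each configuration determines $f$. When $w=1$ we take $\rho=0$. Write

$$E(x):=k^{1/2-1/p}\|\mathrm w\circ x_{T^c}\|_p .$$

**Definition 2.1.** *The numbers $R(A),R^{DS}(A),S(A)\in[0,\infty]$ are the least constants for which the following hold, for all configurations, all $\varepsilon>0$ and all minimizers $\hat x$ of* (1.3).

1. $\|\hat x-x\|_2\le R(A)\,\varepsilon$, *if $x=x_T$ and $z\in\mathcal B=\mathcal B^{\ell_2}(\varepsilon)$.*
2. $\|\hat x-x\|_2\le R^{DS}(A)\sqrt k\,\varepsilon$, *if $x=x_T$ and $z\in\mathcal B=\mathcal B^{DS}(\varepsilon)$.*
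3. $\|\hat x-x\|_2\le S(A)\,E(x)$, *if $T$ indexes $k$ largest entries of $x$, $z=0$ and $\mathcal B=\{0\}$.*

Minimizers exist, since after eliminating the coordinates of weight zero one minimizes a coercive continuous function on a nonempty closed set. Any bound (1.7) has $C_1\ge R(A)/2$ and $C_2\ge k^{1/2-1/p}S(A)$.

Define

$$\Phi(h):=\max_{(T,\tilde T)}\big[f(h_T)-f(h_{T^c})\big],\qquad \mathcal C:=\{h:\Phi(h)\ge0\},\qquad \mu(A):=\min_{h\in\mathcal C\setminus\{0\}}\frac{\|Ah\|_2}{\|h\|_2}.$$

Thus $\mu(A)$ is a weighted $\ell_p$ analogue of the restricted eigenvalue of [2]. The coefficient of $|h_i|^p$ in $f(h_T)-f(h_{T^c})$ is $1,w^p,-w^p,-1$ on $T\setminus\tilde T$, $T\cap\tilde T$, $\tilde T\setminus T$, $(T\cup\tilde T)^c$, respectively. Hence the maximum is attained by filling these four sets in order of decreasing $|h_i|$. We call such a configuration *sorted*.

Set

$$(t_0,H,\omega):=\begin{cases}(1,\ T,\ w^p),&w>0,\\ (1+(1-\alpha)\rho,\ T\cup\tilde T,\ 1),&w=0.\end{cases}$$

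Then $|H|=t_0k$ and $f(v_{T^c})\ge\omega\|v_{H^c}\|_p^p$ for every $v$. Our hypothesis on the matrix is

$$\delta_{tk}\le\delta<1,\qquad t>t_0,\qquad s:=\lceil tk\rceil\le n. \tag{2.1}$$

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, constants are positive and depend only on $p,w,\rho,\alpha,t,\delta$. In particular, they do not depend on $k,m,n$ or $A$. Put $q:=s-t_0k$, so that $q\asymp s\asymp k$.

The first lemma collects standard estimates (cf. [11]).

**Lemma 2.1.** *Assume* (2.1). *For $u\in\mathbb R^n$, $|\Gamma|\le s$ and $r\in\{p,1\}$,*

$$\|u\|_2\lesssim\|Au\|_2+\|u_{\Gamma^c}\|_2+k^{-1/2}\|u_{\Gamma^c}\|_1, \tag{2.2}$$

$$\|u\|_2\lesssim\|Au\|_2+k^{1/2-1/r}\|u_{H^c}\|_r, \tag{2.3}$$

$$\|u\|_1\lesssim\sqrt k\,\|u\|_2+k^{1-1/p}\|u_{H^c}\|_p. \tag{2.4}$$

*Proof.* Split a vector $v$ into blocks of $s$ entries in order of decreasing magnitude. The $\ell_2$ norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block. Hence $\|Av\|_2\le\sqrt2(\|v\|_2+s^{-1/2}\|v\|_1)$. Together with $\sqrt{1-\delta}\,\|u_\Gamma\|_2\le\|Au\|_2+\|Au_{\Gamma^c}\|_2$, this gives (2.2).

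Now let $\Gamma$ consist of $H$ and the positions of $q$ largest entries of $u$ outside $H$. Then $\|u_{\Gamma^c}\|_\infty\le q^{-1/r}\|u_{H^c}\|_r$, so $\|u_{\Gamma^c}\|_j\le q^{1/j-1/r}\|u_{H^c}\|_r$ for $j=1,2$. This yields (2.3) and (2.4). □

**Lemma 2.2.** *For real $a\ne0$ and $b$,*

$$\big||a+b|^p-|a|^p\big|\le|a|^{p-1}|b|, \tag{2.5}$$

$$|a+b|^p+|a-b|^p\le2|a|^p+|a|^{p-2}b^2. \tag{2.6}$$

*Proof.* The first follows from $|\tau^p-1|\le|\tau-1|$ for $\tau\ge0$. For the second, bound the concave function $\tau^{p/2}$ at $(a\pm b)^2$ by its tangent at $a^2$. □

The next lemma constructs the noise used in the lower bound. It is orthogonal to the columns in $H$ and has small correlation with every column. Nevertheless, a fixed fraction of it can be fitted on a prescribed set $J$.

**Lemma 2.3.** *Assume* (2.1), *and let $J\subseteq H^c$ with $|J|=q$. There exist $\zeta\in\mathbb R^m$ and a vector $g$ supported in $J$ such that*

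$$(A^T\zeta)_H=0,\qquad\|A^T\zeta\|_\infty\le1,\qquad\|\zeta\|_2+\|g\|_2\lesssim\sqrt k, \tag{2.7}$$

*and, for a constant $c_0>0$,*

$$\|\zeta-Ag\|_2\le\|\zeta\|_2-c_0\sqrt k. \tag{2.8}$$

*Proof.* The space $V$ of vectors $v$ supported in $H\cup J$ with $(A^TAv)_H=0$ has dimension at least $q$. For $v\in V$,

$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2=\langle A^TAv,v_J\rangle\le\sqrt q\,\|v\|_2\|A^TAv\|_\infty .$$

Thus $\{v\in V:\|A^TAv\|_\infty\le1\}$ is a polytope on which $\|v\|_2\le\sqrt q/(1-\delta)$. Let $v$ be a vertex and put $\zeta=Av$. At least $q$ coordinates of $A^T\zeta$ equal $\pm1$. If $I$ is a set of $q$ of them, then

$$q=\langle\zeta,A(A^T\zeta)_I\rangle\le\sqrt{2q}\,\|\zeta\|_2,$$

so $\|\zeta\|_2\ge\sqrt{q/2}$.

Put $\kappa=(1-\delta)/2$ and $g=\kappa v_J$. Then (2.7) holds. Moreover, $\langle\zeta,Av_J\rangle=\|\zeta\|_2^2$ and $\|Av_J\|_2^2\le2\|v\|_2^2\le\|\zeta\|_2^2/\kappa$. Therefore $\|\zeta-Ag\|_2^2\le(1-\kappa)\|\zeta\|_2^2$, which gives (2.8). □

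**Lemma 2.4.** *Let $\zeta$ be as in Lemma 2.3 and $\lambda>0$. If $\|\lambda\zeta-Au\|_2\le\lambda\|\zeta\|_2$ and $U=\|u\|_2/\sqrt k$, then*

$$\|u_{H^c}\|_p^p\gtrsim k\min\{\lambda^{p-2}U^2,\ U^p\}. \tag{2.9}$$

*Proof.* Assume $u\ne0$ and put $N=\|u_{H^c}\|_1/k$. Expanding the hypothesis gives

$$\|Au\|_2^2\le2\lambda\langle A^T\zeta,u\rangle\le2\lambda kN.$$

By (2.3) with $r=1$, we have $U\lesssim\sqrt{\lambda N}+N$, so $N\gtrsim\min\{U^2/\lambda,U\}$. Hölder's inequality $\|v\|_1^{2-p}\le\|v\|_p^p\|v\|_2^{2-2p}$ gives $\|u_{H^c}\|_p^p\ge kN^{2-p}U^{2p-2}$, and (2.9) follows. □

Our examples start from projections along a two-level vector, a device used to prove the sharpness of RIC thresholds in [4, 8, 18]. Let

$$h=(\mathbf 1_k,\xi\mathbf 1_M)\in\mathbb R^{k+M},\qquad0<\xi\le1, \tag{2.10}$$

and let $\Pi$ be the orthogonal projection onto $\mathbb Rh$. If $k\le s\le k+M$ and $v$ is $s$-sparse, the Cauchy–Schwarz inequality gives

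$$(1-\chi)\|v\|_2^2\le\|(I-\Pi)v\|_2^2\le\|v\|_2^2,\qquad\chi:=\frac{k+(s-k)\xi^2}{k+M\xi^2}. \tag{2.11}$$

**Lemma 2.5.** *Let $0<p<1$, $k+1+(1-\alpha)\rho k\le M\le Lk$ and $1/L\le\xi\le1$. There are $c,\gamma_0>0$, depending only on $p$ and $L$, such that if $\Phi(h)=-\gamma k$ with $0<\gamma\le\gamma_0$, then*

$$\mu(I-\Pi)\ge c\gamma,\qquad S(I-\Pi)\ge c\gamma^{-1/p}.$$

*Proof.* Let $u=\theta h+v\in\mathcal C$ with $v=(I-\Pi)u$. If $\theta\neq0$, then (2.5) gives

$$0\le\Phi(h+v/\theta)\le-\gamma k+L\sqrt{k+M}\,\|v\|_2/|\theta| .$$

Hence $\|u\|_2\le C\|v\|_2/\gamma$. This also holds for $\theta=0$, and proves the first bound.

Take a sorted configuration with $T=\{1,\dots,k\}$. Split $T^c$ into sets $J_1,J_2$, each with at least $k/2$ indices outside $\tilde T$. Put $W=f(h_T)\le k$ and $W_j=f(h_{J_j})$. Then $k/(2L)\le W_j\le Lk$ and $W_1+W_2=W+\gamma k$.

Let $\lambda=(4L\gamma)^{1/p}$. For small $\gamma$ we have $\lambda<\gamma<1$. For the signal $x=h_T+\lambda h_{J_1}$, the feasible points are $x-\theta h$, with objective value

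$$\varphi(\theta)=W|1-\theta|^p+W_1|\lambda-\theta|^p+W_2|\theta|^p .$$

This function is concave on $[0,\lambda]$ and on $[\lambda,1]$, and increases away from $[0,1]$. Also,

$$\varphi(0)\ge W+2\gamma k,\qquad\varphi(\lambda)\ge W-\lambda k+2\gamma k,\qquad\varphi(1)\le W+\gamma k .$$

So $x-h$ is a minimizer. Its error is at least $\sqrt k$, whereas $E(x)\le L^{1/p}\lambda\sqrt k$. □

## 3. Main Results

We begin with the lower bound, which uses strictly sparse signals only.

**Theorem 3.1.** *Let $0<p<1$ and let $A$ satisfy* (2.1). *There is a constant $K$ with the following property. If $\mu(A)\le\nu\le1/K$ and $\nu>0$, then there exist a configuration, a signal $x$ with support $T$ and a noise vector with $\varepsilon:=\|z\|_2>0$, such that every minimizer of* (1.3) *with $\mathcal B=\mathcal B^{\ell_2}(\varepsilon)$ satisfies*

$$\|\hat x-x\|_2\ge\frac{\varepsilon}{K\nu}. \tag{3.1}$$

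*Consequently, with the convention $1/0=\infty$,*

$$\frac1{\mu(A)}\lesssim R(A)\le\frac2{\mu(A)}. \tag{3.2}$$

**Remark 3.1.** The upper bound in (3.2) is the usual argument with a descent cone, as in [7]. The new part is the lower bound. It shows that, for each matrix satisfying (2.1), no finer use of the optimality of $\hat x$ can gain more than a constant factor in the worst case.

The next theorem passes from strictly to approximately sparse signals in both noise settings.

**Theorem 3.2.** *Let $0<p<1$, let $A$ satisfy* (2.1), *and suppose that $R=R(A)<\infty$. For every configuration, every $x\in\mathbb R^n$, every $\varepsilon\ge0$ and every $z\in\mathcal B$, the minimizers of* (1.3) *satisfy*

$$\|\hat x-x\|_2\lesssim R\,\varepsilon+R^{1/p}E(x)\qquad\text{if }\mathcal B=\mathcal B^{\ell_2}(\varepsilon), \tag{3.3}$$

$$\|\hat x-x\|_2\lesssim R^2\sqrt k\,\varepsilon+R^{1/p}E(x)\qquad\text{if }\mathcal B=\mathcal B^{DS}(\varepsilon). \tag{3.4}$$

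*In particular, $S(A)\lesssim R^{1/p}$ and $R^{DS}(A)\lesssim R^2$.*

Without weights, the hypothesis (2.1) reduces to a normalization.

**Corollary 3.1.** *Let $0<p<1$, $w=1$ and $n\ge2k$. Suppose that $\|Av\|_2\le\|v\|_2$ for all $2k$-sparse $v$, and that $R(A)\le R_0<\infty$. Then* (3.3) *and* (3.4) *hold with implied constants depending only on $p$ and $R_0$.*

**Remark 3.2.** For $\alpha\ge\frac12$, the sorted configuration shows that $\Phi(h)$ is nondecreasing in $w$, so $\mu(A)$ is nonincreasing in $w$. Let $0<p<1$ and $w\le w'$, and suppose that (2.1) holds for the weight $w'$. Then (3.2) gives $R_w(A)\lesssim R_{w'}(A)$, with the constant belonging to $w'$. The advantage of a smaller weight, seen in the sufficient conditions and experiments of [9], therefore holds up to a constant for the true worst-case error of each such matrix.

The factor $R$ in (3.3) is optimal by definition. The other two exponents are optimal as well.

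**Theorem 3.3.** *Let $0<p<1$ and $t>t_0$, and suppose that $w>0$ or $\alpha\rho<1$. There are $\delta<1$ and $\gamma_0>0$, independent of $k$, with the following property. For every $k$ such that $\rho k$ and $\alpha\rho k$ are integers, and every $0<\gamma\le\gamma_0$, there exist matrices $A,A'$ satisfying* (2.1) *with*

$$R(A)\asymp\gamma^{-1},\quad S(A)\asymp\gamma^{-1/p},\qquad R(A')\asymp\gamma^{-1},\quad R^{DS}(A')\asymp\gamma^{-2}. \tag{3.5}$$

When $w=1$ and $\delta_{tk}\le\delta(p,t,1)-\Delta$, the constants of [9, Theorem 3.1] are $C_1=O(\Delta^{-1})$ and $C_2=O(\Delta^{-1/p}k^{1/2-1/p})$. Neither order can be improved.

**Corollary 3.2.** *Let $0<p<1$, $w=1$ and $t\in[\frac4{2+p},2]$. For all sufficiently small $\Delta>0$ and all $k\ge1/\Delta$ such that $tk$ is an integer, there is a matrix with*

$$\delta_{tk}\le\delta(p,t,1)-\Delta,\qquad R(A)\ge c\Delta^{-1},\qquad S(A)\ge c\Delta^{-1/p},$$

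*where $c>0$ depends only on $p$ and $t$.*

Nonconvexity is essential in Theorems 3.1 and 3.2.

**Theorem 3.4.** *Let $p=w=1$. For every $k\ge1$ and $0<\gamma<1$, there is a matrix $A$ with $n=7k$ and $\delta_{2k}\le5/6$ such that*

$$R(A)\le C\min\{\sqrt k,\ \gamma^{-1/2}\},\qquad\mu(A)\le3\gamma,\qquad S(A)\ge\frac1{4\gamma}, \tag{3.6}$$

*where $C$ is an absolute constant.*

Letting $\gamma\to0$ with $k$ fixed, we see that for $\ell_1$ minimization a bound on $R(A)$ gives no bound on $S(A)$, even one depending on the dimensions. Finally, the two noise settings cannot be interchanged in the hypothesis of Theorem 3.2.

**Theorem 3.5.** *Let $0<p<1$, $w=1$ and $k=2$. There are matrices $A_\gamma$, $0<\gamma\le\gamma_0$, of a fixed size and with $\delta_4\le\delta<1$, such that*

$$R^{DS}(A_\gamma)\le C,\qquad R(A_\gamma)\ge c\gamma^{-1},\qquad S(A_\gamma)\ge c\gamma^{-1/p}. \tag{3.7}$$

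*The size and the constants $\gamma_0,\delta,c,C$ depend only on $p$.*

## 4. Proofs of the Main Results

We use the standard cone inequality (cf. [14]). If $h=\hat x-x$, then $f(\hat x)\le f(x)$ and the subadditivity of $|\cdot|^p$ give

$$f(h_{T^c})\le f(h_T)+2f(x_{T^c}). \tag{4.1}$$

### 4.1. Proof of Theorem 3.1

Choose $h\in\mathcal C$ with $\|h\|_2=\sqrt k$ and $\|Ah\|_2\le\nu\sqrt k$. Take a sorted configuration, so that $H$ indexes $t_0k$ largest entries of $h$. Let $J$ index the next $q$ entries, and put $\Gamma=H\cup J$.

(i) *The entries of $h$ on $\Gamma$ are bounded below.* Let $\theta=\min_{i\in\Gamma}|h_i|$. Since

$$\omega\|h_{H^c}\|_p^p\le f(h_{T^c})\le f(h_T)\le k^{1-p/2}\|h\|_2^p=k,$$

we have $\|h_{\Gamma^c}\|_1\le\theta^{1-p}k/\omega$ and $\|h_{\Gamma^c}\|_2^2\le\theta^{2-p}k/\omega$. By (2.2),

$$1\lesssim\nu+\theta^{1-p/2}+\theta^{1-p}.$$

As $p<1$, there is a constant $\theta_0>0$ such that $\theta\ge\theta_0$ whenever $\nu$ is small enough. In particular,

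$$f(h_T)\ge f(h_{T^c})\ge\omega q\theta_0^p\gtrsim k. \tag{4.2}$$

(ii) *The noise and a feasible point of small objective value.* Take $\zeta,g$ from Lemma 2.3 and put $\lambda=2\nu/c_0$. We may assume $\lambda\le1$. By (2.6), after replacing $(\zeta,g)$ by $(-\zeta,-g)$ if necessary, the vector $x'=-h_{T^c}+\lambda g$ satisfies

$$f(x')\le f(h_{T^c})+\tfrac12\theta_0^{p-2}\lambda^2\|g\|_2^2\le f(h_{T^c})+C\lambda^2k. \tag{4.3}$$

Define

$$x=h_T,\qquad z=\lambda\zeta,\qquad\varepsilon=\|z\|_2 .$$

Then $0<\varepsilon\lesssim\nu\sqrt k$. Since $y-Ax'=Ah+\lambda(\zeta-Ag)$, inequality (2.8) yields

$$\|y-Ax'\|_2\le\varepsilon-\tfrac12c_0\lambda\sqrt k .$$

Also $\|Ax'\|_2=\|Ah_T-Ah+\lambda Ag\|_2\lesssim\sqrt k$. Hence $x''=(1-c_1\lambda)x'$ is feasible for a small constant $c_1\in(0,1)$. By (4.2) and (4.3),

$$f(x'')\le(1-pc_1\lambda)f(x')\le f(x)-c_2\lambda k+C\lambda^2k. \tag{4.4}$$

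(iii) *Feasible points near $x$ have a larger objective value.* Let $x+u$ be feasible, that is, $\|\lambda\zeta-Au\|_2\le\lambda\|\zeta\|_2$. Put $U=\|u\|_2/\sqrt k$. By (2.5), step (i) and Lemma 2.4,

$$\begin{aligned}f(x+u)-f(x)&\ge\omega\|u_{H^c}\|_p^p-\theta_0^{p-1}\|u_T\|_1\\&\ge k\min\big\{c_3\lambda^{p-2}U^2-\theta_0^{p-1}U,\ \ c_3U^p-\theta_0^{p-1}U\big\}.\end{aligned}$$

The first expression in braces is at least $-C\lambda^{2-p}$ for all $U$. The second is nonnegative for $U\le U_0:=\theta_0c_3^{1/(1-p)}$. Therefore

$$f(x+u)\ge f(x)-C\lambda^{2-p}k\qquad\text{if }\|u\|_2\le U_0\sqrt k. \tag{4.5}$$

Because $2-p>1$, the right side of (4.5) exceeds that of (4.4) once $\nu$ is below a suitable constant. Every minimizer then satisfies $\|\hat x-x\|_2>U_0\sqrt k\gtrsim\varepsilon/\nu$. This proves (3.1).

(iv) *Proof of* (3.2). If $\mu(A)<1/K$, let $\nu$ decrease to $\mu(A)$ in (3.1). Otherwise take $x=\mathbf 1_T$, $z=-Ax$ and $\varepsilon=\|Ax\|_2\le\sqrt{2k}$. Then $\hat x=0$ is a minimizer, so $R(A)\ge1/\sqrt2\gtrsim1/\mu(A)$.

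For the upper bound, if $x=x_T$, then $\hat x-x\in\mathcal C$ by (4.1), and $\|A(\hat x-x)\|_2\le2\varepsilon$. □

### 4.2. Proof of Theorem 3.2

Write $\mu=\mu(A)$. Theorem 3.1 gives $1/\mu\lesssim R$. Also $\mu\le\sqrt2$, since $\mathcal C$ contains the coordinate vectors. It remains to derive stability from $\mu$. For $p=1$, a related estimate of the null space constant appears in [16].

Put $h=\hat x-x$, $X=f(h_{T^c})$ and $Y=2f(x_{T^c})$. We claim that

$$\|h\|_2\lesssim\mu^{-1}\|Ah\|_2+\mu^{-1/p}E(x). \tag{4.6}$$

Let $b=\mu/6$. If $pbX\le Y$, then $k^{1/2-1/p}\|h_{H^c}\|_p\lesssim\mu^{-1/p}E(x)$, and (4.6) follows from (2.3).

Otherwise put $h'=h_T+(1-b)h_{T^c}=(1-b)h+bh_T$. By (4.1),

$$f(h'_{T^c})\le(1-pb)X\le X-Y\le f(h'_T).$$

Thus $h'\in\mathcal C$, and

$$\mu(1-b)\|h\|_2\le\|Ah'\|_2\le\|Ah\|_2+\sqrt2\,b\|h\|_2 .$$

Since $(\mu+\sqrt2)b\le\mu/2$, we get $\|h\|_2\le2\|Ah\|_2/\mu$. This proves (4.6).

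For $\ell_2$ noise, $\|Ah\|_2\le2\varepsilon$, which gives (3.3). For DS noise, (4.1) and (2.4) imply $\|h\|_1\lesssim\sqrt k(\|h\|_2+E(x))$. Hence

$$\|Ah\|_2^2\le\|h\|_1\|A^TAh\|_\infty\lesssim\sqrt k\,\varepsilon\,(\|h\|_2+E(x)).$$

Substituting into (4.6) and using the arithmetic–geometric mean inequality, we obtain

$$\|h\|_2\le\tfrac12(\|h\|_2+E(x))+C\mu^{-2}\sqrt k\,\varepsilon+C\mu^{-1/p}E(x).$$

This gives (3.4). □

### 4.3. Proof of Corollary 3.1

Write a $2k$-sparse vector as $v=x-x'$ with $x,x'$ both $k$-sparse. Take $y=(Ax+Ax')/2$ and any $\varepsilon>\|Av\|_2/2$. A minimizer lies within $R_0\varepsilon$ of both $x$ and $x'$. Hence $\|v\|_2\le R_0\|Av\|_2$, and so $\delta_{2k}\le1-R_0^{-2}$. Apply Theorem 3.2 with $t=2$. □

### 4.4. Proof of Theorem 3.3

Take $h$ as in (2.10) with $M=\lceil t+\rho+2\rceil k$. Then $\Phi(h)=W-\xi^pW'$, where

$$W=(1-\alpha\rho+w^p\alpha\rho)k,\qquad W'=M-(1-w^p)(1-\alpha)\rho k .$$

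Here $k\lesssim W\le k$ and $2k\le W'\le M$. In both constructions below, $W/(2W')\le\xi^p\le1$. Since $k+M-s\ge k$, the number $\chi$ in (2.11) is then at most some $\delta<1$ independent of $k$ and $\gamma$.

(i) Let $\xi^p=(W+\gamma k)/W'$ and $A=I-\Pi$. Then (2.1) holds. Lemma 2.5, Theorem 3.2 and (3.2) give

$$\gamma^{-1/p}\lesssim S(A)\lesssim R(A)^{1/p}\le(2/\mu(A))^{1/p}\lesssim\gamma^{-1/p}.$$

(ii) Let $\xi^p=W/(2W')$ and $A'=I-\Pi+\gamma\Pi$. Again (2.1) holds, and $\mu(A')\ge\gamma$ gives $R(A')\le2/\gamma$.

In a sorted configuration take $x=h_T$, $z=0$ and $\varepsilon=\gamma^2$. Since $A'^TA'h=\gamma^2h$, the point $x-h$ is feasible for the DS constraint. Its objective value is $W/2$. By (2.5), every minimizer satisfies

$$W/2\le f(x)-f(\hat x)\le\|(\hat x-x)_T\|_1\le\sqrt k\,\|\hat x-x\|_2 .$$

Therefore $\gamma^{-2}\lesssim R^{DS}(A')\lesssim R(A')^2\lesssim\gamma^{-2}$. □

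### 4.5. Proof of Corollary 3.2

Here $\sigma=1$, and the root of (1.6) lies in $(0,1]$. Put $X=\eta^{2/p-1}$. For a constant $D$ to be chosen, take

$$\xi=\eta^{1/p},\qquad M=\lceil(1+D\Delta)k/\eta\rceil$$

in (2.10), and define $\gamma$ by $\eta M=(1+\gamma)k$. Then $M\ge k+1$, $\Phi(h)=-\gamma k$ and $D\Delta\le\gamma\le(D+1)\Delta$.

Equation (1.6) reads $(t-1)\eta(pX+2)=2-p$. Hence

$$\chi=\frac{1+(t-1)\eta X}{1+(1+\gamma)X}=\frac{2(1+X)}{(pX+2)(1+X+\gamma X)},\qquad\frac{2-\chi}{\chi}=\frac1{\delta(p,t,1)}+\frac{(pX+2)X}{1+X}\,\gamma .$$

By (2.11), the matrix $A=\sqrt{2/(2-\chi)}\,(I-\Pi)$ has $\delta_{tk}\le\chi/(2-\chi)$. This is at most $\delta(p,t,1)-\Delta$ if $D=D(p,t)$ is large and $\Delta$ is small. Scaling does not change $S$, so Lemma 2.5 gives $S(A)\gtrsim\Delta^{-1/p}$. Theorem 3.2, with $\delta=\delta(p,t,1)$, then gives $R(A)\gtrsim\Delta^{-1}$. □

### 4.6. Proof of Theorem 3.4

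All constants in this proof are absolute. Put $\xi=(1+\gamma)/2$ and

$$g=(\mathbf 1_k,\xi\mathbf 1_{2k},\mathbf 0_{4k}),\qquad g'=(\mathbf 0_{3k},\mathbf 1_{4k}),\qquad h=g+\gamma g',\qquad V=\operatorname{span}\{g,g'\}.$$

Let $A:\mathbb R^{7k}\to h^\perp$ be the identity on $V^\perp$, multiplication by $\gamma^3$ on $V\cap h^\perp$, and zero on $h$. In an orthonormal basis of $h^\perp$, this is a surjective $(7k-1)\times7k$ matrix with kernel $\mathbb Rh$. It satisfies

$$\operatorname{dist}(u,V)\le\|Au\|_2\le\|u\|_2,\qquad\|Ag\|_2\le\gamma^3\sqrt{3k}.$$

The vectors $g,g'$ have disjoint supports. Any $2k$ coordinates carry at most the fraction $(1+\xi^2)/(1+2\xi^2)\le5/6$ of $\|g\|_2^2$, and at most half of $\|g'\|_2^2$. Thus $\delta_{2k}\le5/6$.

(i) *The bounds on $\mu$ and $S$.* The vector $g+\gamma(\mathbf 1_k,\mathbf 0)$ belongs to $\mathcal C$. Its norm is at least $\sqrt k$ and its image has norm at most $3\gamma\sqrt k$, so $\mu(A)\le3\gamma$.

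For $x=(\mathbf 1_k,\mathbf 0_{2k},\gamma\mathbf 1_{4k})$,

$$\|x-\theta h\|_1=(1+4\gamma)k|1-\theta|+(1+\gamma)k|\theta|$$

is minimized at $\theta=1$. The error is at least $\sqrt k$ and $E(x)=4\gamma\sqrt k$. Hence $S(A)\ge1/(4\gamma)$.

(ii) *The bound on $R$.* Let $x=x_T$ with $|T|=k$, and let $\|z\|_2\le\varepsilon$. Write

$$u=\hat x-x=\theta g+\theta'g'+v,\qquad v\perp V,$$

so that $\|v\|_2\le\|Au\|_2\le2\varepsilon$. By (4.1),

$$0\ge\|u_{T^c}\|_1-\|u_T\|_1\ge\gamma k|\theta|+2k|\theta'|-\sqrt{7k}\,\|v\|_2 .$$

Consequently,

$$\|\theta'g'\|_2\lesssim\varepsilon,\qquad\gamma\|u\|_2\lesssim\|Au\|_2. \tag{4.7}$$

Put $r=y-A\hat x$. Since $A$ is surjective and $\varepsilon>0$, Slater's condition holds. So there is $\Lambda\ge0$ such that $\psi=\Lambda A^Tr$ is a subgradient of $\|\cdot\|_1$ at $\hat x$, and $\|r\|_2=\varepsilon$ if $\Lambda>0$. We distinguish two cases.

Suppose first that $|\langle\psi,g\rangle|\le\gamma k/2$. If $\theta=0$, then $\|u\|_2\lesssim\varepsilon$ by (4.7). Otherwise let

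$$B=\{i\notin T:\ 0<|\theta|g_i\le|v_i|\}.$$

For $i\notin T\cup B$ with $g_i>0$, the entry $\hat x_i=\theta g_i+v_i$ has the sign of $\theta$, so $\psi_i=\operatorname{sgn}\theta$. As $\|g\|_\infty\le1$ and $\|\psi\|_\infty\le1$,

$$\gamma k/2\ge\operatorname{sgn}(\theta)\langle\psi,g\rangle\ge\|g\|_1-2|T\cup B|=\gamma k-2|B| .$$

Thus $|B|\ge\max\{1,\gamma k/4\}$. Since $\|v\|_2\ge|\theta|\sqrt{|B|}/2$, we get $\|\theta g\|_2\lesssim\min\{\sqrt k,\gamma^{-1/2}\}\varepsilon$. By (4.7), the same bound holds for $\|u\|_2$.

Suppose next that $|\langle\psi,g\rangle|>\gamma k/2$. Then $\Lambda>0$ and $\gamma k/2<\Lambda\varepsilon\gamma^3\sqrt{3k}$. From $z=r+Au$ and $\|z\|_2\le\|r\|_2$, we deduce

$$\|Au\|_2^2\le-2\langle r,Au\rangle\le2\|u\|_1/\Lambda\lesssim\gamma^2\varepsilon\|u\|_2 .$$

With (4.7), this gives $\|u\|_2\lesssim\varepsilon$. □

### 4.7. Proof of Theorem 3.5

(i) *The matrices.* For a vector $u$, let $\Sigma u$ be the sum of its entries, and let $Qu$ be obtained by subtracting the mean from each entry. For $0\le\gamma\le\frac12$, define $\kappa=\kappa_\gamma$ and $\xi=\xi_\gamma$ by

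$$\kappa^p=\frac{(3/2)^{1-p}}{1+\gamma},\qquad\xi=\frac2{3\kappa},$$

so that $\xi^p=\frac23(1+\gamma)$. Let $D\ge1+\kappa_0\ge2$ be a constant depending only on $p$, to be fixed in (iv). Then choose an integer $N$ with $(N-4)N^{-p}\ge10D+1$.

Write $v=(a,b,d)$, where $a\in\mathbb R^2$, $b\in\mathbb R^3$ and $d=(d_0,d_1,d_2,d_3)\in(\mathbb R^N)^4$. Define

$$A_\gamma v=\Big(\Sigma a+\kappa\Sigma b+D\Sigma d_0,\ \ a_1-a_2,\ \ Q\big(b+D(\Sigma d_i)_{i=1}^3\big),\ \ Qd_0,\dots,Qd_3\Big).$$

The target is the Euclidean space of vectors $r=(r_1,r_2,\phi,\psi_0,\dots,\psi_3)$ in which $\phi$ and each $\psi_i$ have sum zero. The constraint $\|A_\gamma^Tr\|_\infty\le\varepsilon$ consists of

$$|Dr_1+\psi_{0j}|\le\varepsilon,\qquad|D\phi_i+\psi_{ij}|\le\varepsilon\qquad(1\le i\le3,\ 1\le j\le N), \tag{4.8}$$

together with $|r_1\pm r_2|\le\varepsilon$ and $|\kappa r_1+\phi_i|\le\varepsilon$. Averaging (4.8) over $j$ gives

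$$|r_1|\le\varepsilon/D,\qquad\|\phi\|_\infty\le\varepsilon/D. \tag{4.9}$$

Hence (4.8) and $|r_2|\le\varepsilon/2$ together imply all the constraints.

(ii) *The kernel and the lower bounds.* Put $h_\gamma=((1,1),-\xi\mathbf 1_3,0)$. Every kernel vector has the form $\theta h_\gamma+v_\tau$, where $\tau=(\tau_0,\dots,\tau_3)$ and

$$v_\tau=\Big(-\tfrac D2\tau_0(1,1),\ \ -DQ(\tau_1,\tau_2,\tau_3),\ \ (\tau_i\mathbf 1_N/N)_{i=0}^3\Big).$$

The first five entries of $v_\tau$ contribute at most $10D\|\tau\|_\infty^p$ to $f(v_\tau)$. The other entries have magnitude at most $\|\tau\|_\infty/N$, and at least $N$ of them attain it. By subadditivity and the choice of $N$,

$$\Phi(\theta h_\gamma+v_\tau)\le-2\gamma|\theta|^p-\|\tau\|_\infty^p. \tag{4.10}$$

No nonzero kernel vector is $4$-sparse. By compactness in $\gamma$, multiplying all $A_\gamma$ by one fixed scalar gives $\delta_4\le\delta<1$. This scaling changes $R$ and $R^{DS}$ by fixed factors, so we omit it below.

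If $x$ is supported on the first five coordinates and $\tau\ne0$, the same estimates give $f(x+\theta h_\gamma+v_\tau)>f(x+\theta h_\gamma)$. Thus its noiseless minimizers lie on $x+\mathbb Rh_\gamma$. Up to the signs of three coordinates, this is the situation of Lemma 2.5 with $k=2$ and $M=3$. Therefore $S(A_\gamma)\ge c\gamma^{-1/p}$ for small $\gamma$, and Theorem 3.2 gives $R(A_\gamma)\ge c/\gamma$.

(iii) *Location of a minimizer with large error.* Suppose that $R^{DS}(A_\gamma)$ is unbounded as $\gamma\to0$. By homogeneity, there is then a sequence of instances with $\gamma\to0$, $0<\varepsilon\to0$ and $x=x_T$, such that $u=x-\hat x$ has norm $\|h_0\|_2$. Pass to a subsequence on which $T$ is fixed and $u$ converges.

We have $\|A_\gamma u\|_2^2\le2\varepsilon\|u\|_1\to0$. By (4.1) and (4.10), the limit is $\pm h_0$, and $T=\{1,2\}$ because $\xi_0<1$. After a change of sign, $u\to h_0$.

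Write $\hat x=(a,b,d)$. Then $b\to\xi_0\mathbf 1_3$ and $d\to0$. The inequality $f(\hat x)\le f(x)$ says that

$$\sum_{i=1}^2\big(|a_i+u_i|^p-|a_i|^p\big)\ge f(u_{T^c})\longrightarrow2 .$$

Each summand is at most $|u_i|^p\to1$, so each tends to $1$. A summand tends to $0$ if $|a_i|\to\infty$, and $|\tau+1|^p-|\tau|^p<1$ for every real $\tau\ne0$. Hence $a\to0$. In particular,

$$\vartheta:=\|a\|_1+\|d\|_1\to0,\qquad x\to((1,1),0,0).$$

(iv) *A better feasible point.* Let $r=y-A_\gamma\hat x$, so that $z-r=A_\gamma(\hat x-x)$. Constants in $O(\cdot)$ may now depend on $D$ and $N$. The $\psi$-components of $z$ and $r$ differ by $O(\vartheta)$, and their $\phi$-components differ by $Qb+O(\vartheta)$. Both $z$ and $r$ satisfy (4.9), so

$$\|Qb\|_\infty\le2\varepsilon/D+O(\vartheta). \tag{4.11}$$

The first family of inequalities in (4.8) confines the first component to an interval determined by $\psi_0$. The intervals belonging to $z$ and $r$ are nonempty, and their endpoints differ by $O(\vartheta)$. So the interval belonging to $z$ contains a number $r_1^\sharp=r_1+O(\vartheta)$.

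By changing the two nonzero entries of $x$, we can prescribe the first two components of the residual and leave the others equal to those of $z$. Choose $x^\sharp=(a^\sharp,0,0)$ so that these two components are $r_1^\sharp$ and $\pm\varepsilon/2$. By (i), $x^\sharp$ is feasible. The two signs give values of $a_1^\sharp-a_2^\sharp$ that differ by $\varepsilon$, so we can arrange that

$$|a_1^\sharp-a_2^\sharp|\ge\varepsilon/2,\qquad\Sigma a^\sharp=\kappa\Sigma b+O(\vartheta),\qquad a^\sharp\to(1,1).$$

Expand the $p$-th powers to second order about the means of $a^\sharp$ and $b$. These means tend to $1$ and $\xi_0$, and the linear terms cancel. Using (4.11) and $\|a\|_p^p+\|d\|_p^p\ge\vartheta^p$, we obtain, far enough along the sequence,

$$f(x^\sharp)\le2(\kappa\Sigma b/2)^p-c_p\varepsilon^2+O(\vartheta),$$

$$f(\hat x)\ge3(\Sigma b/3)^p-C_p\varepsilon^2/D^2+\vartheta^p-O(\vartheta^2).$$

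Here $c_p,C_p>0$ depend only on $p$, and not on $D$ or $N$. We may therefore fix $D$ in (i) so that $C_p/D^2\le c_p/2$.

By the definition of $\kappa$, we have $3(\Sigma b/3)^p=(1+\gamma)\,2(\kappa\Sigma b/2)^p$. Since $p<1$ and $\vartheta\to0$, it follows that eventually

$$f(\hat x)-f(x^\sharp)\ge\tfrac12c_p\varepsilon^2+\vartheta^p-O(\vartheta)>0 .$$

This contradicts the minimality of $\hat x$. Hence $R^{DS}(A_\gamma)$ is bounded for small $\gamma$. □

## 5. Conclusions

For $0<p<1$ and every matrix satisfying (2.1), the worst-case $\ell_2$ noise constant of weighted $\ell_p$ minimization on strictly sparse signals is comparable to $1/\mu(A)$. The extension to approximately sparse signals and DS noise carried out in [9] therefore does not depend on the threshold (1.5). It follows from the strictly sparse bound alone, with optimal exponents $1$, $2$ and $1/p$. The implication fails for $p=1$, and it fails if the strictly sparse bound is assumed for DS noise.

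The constants in Theorems 3.1 and 3.2 have not been optimized. The lower bound is a worst case over support estimates and uses noise of norm exactly $\varepsilon$, as (1.7) permits. We do not know whether $S(A)$ can be bounded in terms of $R(A)$ for $p=1$, or in terms of $R^{DS}(A)$ for $p<1$, once $k$ is large compared with that constant.
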